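# The Exact Worst-Case Value of Representation Learning on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide graph network can have a fixed kernel, as in the neural network Gaussian process (NNGP), or a learned one, as in the graph convolutional deep kernel machine (DKM). Experiments suggest that the difference depends on homophily. We determine how large it can be, in squared loss, for a DKM trained to global optimality.

We first prove a learning guarantee for the nonlinear DKM. Given extra self-weight in its convolution, a constant and a random input feature, and a suitable noise variance, it competes on every graph with every Lipschitz mean-aggregation network of fixed depth and width, using polynomially many labels.

We then consider large graphs of bounded average degree, with nodes sampled in proportion to degree, and take the worst case over features and bounded real-valued tasks of given homophily. At every constant labelling rate, the DKM's gain over the best fixed kernel equals the entire worst-case error of fixed kernels, and the DKM needs only polylogarithmically many labels. As the rate tends to zero, the gain has a closed form. It is the full label variance when the homophily lies within the bulk spectrum of the graph, and it falls linearly outside.

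## 1 Introduction

Infinite-width limits turn neural networks into kernel methods. In the NNGP limit the kernel is settled before any label is seen, so the network cannot learn representations. Deep kernel machines (Yang et al., 2023) come from a different limit, in which each layer's Gram matrix is fitted to the labels. A parameter $\nu$ penalises departures from the NNGP, which is recovered at $\nu=\infty$.

Anson, Milsom and Aitchison (2025) used this parameter to ask when graph tasks need representation learning. They made two observations. Their graph convolutional DKM performed about as well as a finite graph convolutional network (GCN). Its advantage over the NNGP was noticeable on heterophilous benchmarks and small on homophilous ones.

Why should either be true? Their closed-form analysis covers linear kernels and describes the fitted Gram matrices. It does not address test error or nonlinear features. A comparison with one NNGP also cannot show that representation learning is necessary, since another fixed kernel might do better.

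We study the nonlinear DKM at its global optimum, in squared loss, and compare it with all fixed kernels at once. For a graph with $P$ nodes, we prove the following.

- **The DKM competes with finite message-passing networks** (Theorem 1). This holds on every graph, for Lipschitz mean-aggregation networks of fixed depth and width. The DKM needs extra self-weight, two uninformative input columns and a suitable noise variance. The networks may process a node separately from its neighbours, which the DKM's convolution does not do.
- **The DKM can remove all the error that fixed kernels make** (Theorem 2). Take a large graph of bounded average degree, with nodes sampled by degree. Every bounded task has a real-valued counterpart with nearly the same homophily. The counterpart is essentially as hard for fixed kernels given $\Theta(P)$ labels. With suitable features, the DKM learns it from $\operatorname{polylog}P$ labels.
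- **The worst-case gain obeys an exact law** (Theorem 3). In that setting, at small labelling rates, it is a piecewise linear function of homophily. Its corners are the edges of the graph's bulk spectrum.

## 2 Related Work

Graph NNGPs were studied by Niu et al. (2023) and extended to graph transformers by Ayday et al. (2026). The DKM objective is due to Yang et al. (2023), and its graph form to Anson et al. (2025). We view a learned Gram matrix as a learned weight covariance, as in the rainbow networks of Guth et al. (2024). We know of no earlier test-error guarantee for the optimum of a nonlinear graph DKM objective.

Zhu et al. (2020) identified the separate treatment of a node and its neighbours as a useful design under heterophily. Ma et al. (2022) showed that heterophily alone need not harm a GCN. The closest kernel analysis is by Yang et al. (2024), who bound the error of overparameterised graph networks in terms of homophily. Theorem 3 gives matching upper and lower bounds, covering every fixed kernel.

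Baranwal et al. (2023) and Baranwal (2026) study optimal message passing in block models. Chen et al. (2026) give risk bounds for graph networks that depend on receptive field size. Theorem 1 assumes no generative model and does not depend on degrees, although its exponents are large.

Separations between networks and kernels are known without graphs, often through parities and dimension counting (Allen-Zhu & Li, 2019; Daniely & Malach, 2020; Kamath et al., 2020). We use both ideas. The new difficulty is to prescribe the homophily on a given graph while losing none of the hardness.

Self-weights and random node features are known to increase expressive power (Geerts et al., 2021; Abboud et al., 2021). We use them to undo a convolution at polynomial cost in the DKM objective. Other borrowed techniques are credited where they appear.

## 3 Background

### 3.1 Graph Convolutional Deep Kernel Machines

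Take an undirected graph on $P\ge2$ nodes with a self-loop at each node. Degrees count the self-loop. Let $\hat A$ be the row-normalised adjacency matrix, and put
$$\hat A_\lambda=\lambda I+(1-\lambda)\hat A .$$
On regular graphs this agrees with the symmetric normalisation of Anson et al.

The features are $X\in[-1,1]^{P\times d}$, with rows $x_v$. Throughout, one column is identically $1$. Another contains independent uniform variables $r_v\in[-1,1]$, independent of the task.

The arccosine kernel (Cho & Saul, 2009) is $K(G)_{uv}=2\,\mathbb E[(Z_u)_+(Z_v)_+]$, where $Z\sim\mathcal N(0,G)$. As in the base model of Anson et al., a Gram layer precedes the first nonlinearity. Given Gram matrices $G^1,\dots,G^L$, set
$$K^1=XX^T/d,\qquad K^{\ell+1}=\hat A_\lambda K(G^\ell)\hat A_\lambda^T .$$
For labels $Y$ at nodes $S=(v_1,\dots,v_n)$, the objective is
$$\mathcal L=\log\mathcal N\big(Y;0,K(G^L)_{SS}+\sigma^2I\big)-\nu\sum_{\ell=1}^L \mathrm{KL}_\ell,\qquad \mathrm{KL}_\ell=\mathrm{D_{KL}}\big(\mathcal N(0,G^\ell)\,\|\,\mathcal N(0,K^\ell)\big).\tag{1}$$
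A divergence is infinite unless the two matrices have the same range.

A *trained DKM* is any choice of Gram matrices whose objective is within $1$ of the supremum. It predicts the posterior mean
$$\hat f=K(G^L)_{\cdot S}\big(K(G^L)_{SS}+\sigma^2I\big)^{-1}Y .$$

### 3.2 Message-Passing Networks

A *network of depth $L$, width $m$ and scale $B$* computes
$$h^1_v=Ux_v,\qquad h^{\ell+1}_v=F_\ell\big(h^\ell_v,(\hat Ah^\ell)_v\big),\qquad f_v=B\,h^L_{v,1}.\tag{2}$$
The $m$ rows of $U$ have $\ell^1$ norm at most $1$ and ignore the random column. Each $F_\ell:[-1,1]^{2m}\to[-1,1]^m$ is $B$-Lipschitz in the maximum norm.

After rescaling, this includes row-normalised GCNs with bounded weights, their residual variants, polynomial graph filters, and networks with separate weights for a node and its neighbours.

### 3.3 Homophily and Fixed Kernels

For the results on homophily, let $\omega_v$ be the probability distribution proportional to degree. Write $\langle f,g\rangle=\sum_v\omega_vf_vg_v$, with norm $\|\cdot\|$. Then $\hat A$ is self-adjoint. The variance of a labelling $y\in\mathbb R^P$ and its covariance across an edge are
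$$Q_0(y)=\|y\|^2-\langle y,\mathbf 1\rangle^2,\qquad Q_1(y)=\langle y,\hat Ay\rangle-\langle y,\mathbf 1\rangle^2 .$$
Its *homophily* is $Q_1/Q_0$. For two classes, this is the adjusted homophily of Platonov et al. (2023), with self-loops included.

A *task* is a random labelling $y$, drawn after the graph and features are fixed. We observe it at $N$ independent nodes $S$ drawn from $\omega$. Define
$$\mathcal K_N(y)=\mathbb E_S\min_W\mathbb E_y\|y-Wy_S\|^2,\qquad \mathcal D_N(y)=\mathbb E\|y-\hat f\|^2 .\tag{3}$$
The matrix $W$ may depend on the graph, the features, the labelled nodes and the distribution of $y$. Thus $\mathcal K_N$ lower-bounds the error of regression with any kernel and ridge chosen without seeing the labels, including NNGPs of every depth. It is attained by the kernel $\mathbb E[yy^T]$.

The *gain from representation learning* is $\mathcal K_N-\mathcal D_N$.

## 4 Methods

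We need a guarantee that the DKM learns a broad class of tasks, and a way to place the hardest tasks for fixed kernels inside that class.

### 4.1 A Learning Guarantee for the Nonlinear DKM

Let the examples be independent copies of $(v,Y)$, with an arbitrary distribution, and put $\mathcal R(f)=\mathbb E(Y-f_v)^2$.

**Theorem 1.** *Fix $L,m\ge1$, $\lambda\in(0,1)$ and $\nu\in(0,\infty)$. There are constants $C_1,C_2$ with the following property. Let $B\ge\max(2,d)$, $\varepsilon\in(0,1)$ and $|Y|\le B$, and suppose*
$$n\ge(B/\varepsilon)^{C_2}\log P,\qquad \sigma^2=n(\varepsilon/B)^{C_1}.$$
*Then, on every graph, every trained DKM of depth $L$ satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le\inf_f\mathcal R(f)+\varepsilon ,$$
*where the infimum is over networks of depth $L$, width $m$ and scale $B$. The expectation is over the examples and the random column.*

The main obstacle is that Eq. (2) uses a node's own state, while the DKM receives only an average. We overcome it by encoding states as nearly orthogonal vectors. After averaging, a node's own codeword usually has the largest weight, so it can be decoded. The code has logarithmic length, which keeps the cost of decoding polynomial (Appendices A and B). We then show that any DKM of bounded cost is approximately determined by a short list of nodes, which controls overfitting (Appendices C and D).

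The condition $\lambda>0$ is necessary. On a graph of disjoint edges, with $\lambda=0$ and $L\ge2$, the DKM predicts the same value at both ends of each edge. Anson et al. motivate $\hat A_\lambda$ with this example.

### 4.2 Hard Tasks Can Be Made Learnable

**Theorem 2.** *Fix $\lambda\in(0,1)$, $\nu\in(0,\infty)$ and $B_0,\Delta,p,\varepsilon>0$. There are constants $L,C$ with the following property. Take a graph with $P\ge C$ nodes and average degree at most $\Delta$, a budget $N\ge pP$, and a task $y$ with $\mathbb Ey_v^2\le B_0^2$ for all $v$. There are features with $d\le C\log P$ and a real-valued task $f$, with $\|f\|_\infty\le C$, such that:*

1. *With probability at least $1-C/P$, we have $|Q_j(f)-\mathbb EQ_j(y)|\le\varepsilon$ for $j=0,1$.*
2. *Fixed kernels satisfy $\mathcal K_N(f)\ge\mathcal K_N(y)-\varepsilon$.*
3. *For every $n\ge(\log P)^C$, a trained DKM of depth $L$, with a suitable noise variance, satisfies $\mathcal D_n(f)\le\varepsilon$.*

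The original task may have arbitrary long-range dependence. In Appendix E we replace its covariance by one obtained from a bounded number of gradient steps on the kernel error. Each step can be approximated by message passing. Applying the resulting network to a hidden parity of the features gives $f$.

## 5 Analysis of Homophily and Representation Learning

### 5.1 The Exact Law

Consider any sequence of graphs with $P\to\infty$ and bounded average degree. Passing to a subsequence, we may assume that the following limits exist.

The empirical distribution of the eigenvalues of $\hat A$ converges to a law $\mu$. The *bulk* $[a_-,a_+]$ is the smallest interval containing its support.

For each integer $B\ge2$, the minimum and maximum of $Q_1$ over $\{Q_0=1,\ \|y\|_\infty\le B\}$ converge. Letting $B\to\infty$ gives the *attainable range* $[\rho_-,\rho_+]$ of homophily. We show in Appendix F that it contains the bulk. It can be strictly larger, for example when the graph has a few large communities.

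A *$(\rho,\varepsilon)$-task* is a sequence of tasks, bounded uniformly in $P$, for which $|Q_0-1|\le\varepsilon$ and $|Q_1-\rho|\le\varepsilon$ with probability tending to one. At labelling rate $p$, put $N=\lceil pP\rceil$ and define
$$\Gamma(\rho,p)=\lim_{\varepsilon\downarrow0}\ \sup\ \limsup_{P\to\infty}\big(\mathcal K_N(y)-\mathcal D_N(y)\big).\tag{4}$$
The supremum is over $(\rho,\varepsilon)$-tasks, features, fixed depths and noise variances. Define $V(\rho,p)$ in the same way with $\mathcal D_N$ omitted. So $V$ is the worst-case error of the best fixed kernel.

**Theorem 3.** *Fix $\lambda\in(0,1)$, $\nu\in(0,\infty)$ and $\rho\in(\rho_-,\rho_+)$. Put*
$$\Gamma_0(\rho)=\min\left\{1,\ \frac{\rho_+-\rho}{\rho_+-a_+},\ \frac{\rho-\rho_-}{a_--\rho_-}\right\},\tag{5}$$
*where a fraction with denominator zero is $+\infty$. Then*
$$\Gamma(\rho,p)=V(\rho,p)\le\Gamma_0(\rho)\quad\text{for every }p>0,\qquad \lim_{p\downarrow0}\Gamma(\rho,p)=\Gamma_0(\rho).$$

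Inside the bulk, the separation is complete. There are tasks on which every fixed kernel leaves almost all the variance unexplained with a small linear number of labels. The DKM explains almost all of it with polylogarithmically many.

Above the bulk, a kernel built from the graph alone is guaranteed to explain a fraction $(\rho-a_+)/(\rho_+-a_+)$ of the variance. Representation learning can be needed for all of the remainder.

For example, on $D$-regular graphs of growing girth, the Kesten–McKay law (McKay, 1981) gives $a_\pm=(1\pm2\sqrt{D-1})/(D+1)$ after adding self-loops. In terms of homophily measured without self-loops, the corners lie at $\pm2\sqrt{D-1}/D$.

The law refines the picture suggested by experiments. The threshold depends on the graph, and sufficiently negative homophily also protects fixed kernels.

### 5.2 Class Labels

The upper bound in Theorem 3 includes binary class labels. Its sharpness carries over in two forms.

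**Corollary 4.**

1. *Suppose observations are independent signs with means $s\,y_v$, where $s>0$ is a constant, chosen with the task, such that $s\|y\|_\infty\le1$. Measure gains in units of $s^2$. On every graph sequence above, the worst-case gain tends to $\Gamma_0(\rho)$ as $p\downarrow0$. Here $\rho$ is the homophily of the class probabilities.*
2. *Let $D\ge5$ and $k\ge1$ be integers, and let $w\in(0,1)$. There is a sequence of regular graphs with noiseless binary labels of homophily $\rho=1-wD/(k+D)$ whose gain, as $p\downarrow0$, is at least $w\ge(1-2/\sqrt D)\,\Gamma_0(\rho)$.*

So no smaller multiple of Eq. (5) is a valid general bound, even for noiseless classes.

## 6 Limitations

The results concern near-global optima of the full objective, with a Gaussian likelihood whose noise variance grows with $n$. We do not show that gradient descent or an inducing-point scheme finds these optima. The exponents in Theorem 1 depend on depth and width and are not practical.

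The homophily law uses squared loss and degree-proportional sampling. It is a worst case over features and tasks, so a particular dataset may gain much less. For noiseless class labels on an arbitrary given graph, we prove only the upper bound.

## 7 Conclusion and Discussion

Both observations of Anson et al. have rigorous counterparts under the assumptions above. A DKM with a simple convolution competes with finite message-passing networks, because its learned representations can undo unwanted averaging. Its worst-case advantage over fixed kernels at small labelling rates is determined by the position of the homophily relative to the bulk spectrum. Efficient optimisation, and the exact law for noiseless classes on each graph, remain open.

## Appendix A: Undoing the Graph Convolution

In Appendices A–D, $C$ denotes a constant depending only on $L,m,\lambda,\nu$, which may change between occurrences. We write $|\cdot|$ and a dot for Euclidean or Hilbert norms and inner products.

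A *smoothed network of size $R\ge2$* computes
$$z^1_v=U'x_v,\qquad z^{\ell+1}_v=\sum_u(\hat A_\lambda)_{vu}\Psi_\ell(z^\ell_u),\qquad f^\circ_v=\Psi_L(z^L_v).$$
All dimensions, including $d$, and the $\ell^1$ norms of the rows of $U'$ are at most $R$. Each coordinate of each $\Psi_\ell$ has the form
$$\psi(z)=\int e^{-|z-c|^2/2}\,\mathfrak m(dc),\tag{6}$$
for a signed measure $\mathfrak m$ of total variation at most $R$.

**Lemma 5.** *Let $f$ be a network as in Theorem 1, let $\omega$ be any node distribution, and let $1/\delta\ge4$ be an integer. For each value of the random column there is a smoothed network of size $(B/\delta)^C$, with $|f^\circ_v|\le2B$, such that*
$$\mathbb E_r\mathbb E_{v\sim\omega}|f^\circ_v-f_v|\le B^C\delta .$$

*Proof.* **States and codewords.** Split $[-1,1]$ into $1/\delta$ equal intervals, called colours. Node $v$ has the colour containing $r_v$.

A state $s$ consists of a colour and a point $h(s)\in[-2,2]^m$ of a grid of mesh $\delta$. Each layer has its own grid offset, chosen below. There are at most $\delta^{-C}$ states.

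Take $k=\lceil C\log(1/\delta)\rceil$, with $C$ sufficiently large. Random sign vectors and Hoeffding's inequality give unit vectors $c_s\in\mathbb R^k$ with $|c_s\cdot c_{s'}|\le\lambda/16$ for $s\ne s'$. Put
$$\kappa=B\delta^{-3},\qquad \operatorname{enc}(s)=\big(\kappa h(s),\,2\sqrt k\,c_s\big).$$

**Construction.** Set $z^1_v=\kappa(h^1_v,r_v)$. We define maps $\operatorname{read}_\ell$ from regions $\Omega_\ell$ to states.

On $\Omega_1=[-3\kappa,3\kappa]^{m+1}$, divide by $\kappa$ and clip to $[-1,1]^{m+1}$. Round the first $m$ coordinates to the grid, and read the colour from the last.

For later layers, let $\Omega_{\ell+1}=[-3\kappa,3\kappa]^m\times\{|\beta|\le4\sqrt k\}$. Given $(\alpha,\beta)$, decode the state $s$ that maximises $\beta\cdot c_s$. Return its colour and the grid point nearest to
$$F_\ell\Big(h(s),\ \frac{\alpha/\kappa-\lambda h(s)}{1-\lambda}\Big),\tag{7}$$
with the arguments clipped to the cube. Ties are broken by a fixed rule.

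For standard Gaussian $\zeta$, let
$$p^\ell_z(s)=\Pr\big(z+\zeta\in\Omega_\ell,\ \operatorname{read}_\ell(z+\zeta)=s\big).$$
Define $\Psi_\ell(z)=\sum_sp^\ell_z(s)\operatorname{enc}(s)$ for $\ell<L$, and $\Psi_L(z)=B\sum_sp^L_z(s)h(s)_1$.

Each coordinate has the form (6), with a density bounded by $(B/\delta)^C$ and supported on $\Omega_\ell$. The volume of $\Omega_\ell$ is at most $(6\kappa)^{m+1}(32\pi e)^{k/2}\le(B/\delta)^C$. This proves the size bound.

**Intended states.** Let $s^1_v=\operatorname{read}_1(z^1_v)$. Let $s^{\ell+1}_v$ be the result of $\operatorname{read}_{\ell+1}$ at $z^{\ell+1}_v$ when the decoded state is replaced by $s^\ell_v$. Every $s^\ell_v$ has the colour of $v$.

Put $\omega^\ell=\omega\hat A_\lambda^{L-\ell}$. Choose the offsets in order of layer. At layer $\ell$, require that the value rounded to obtain $s^\ell_v$ is within $\delta^2$ of a cell boundary on a set of $\omega^\ell$-mass at most $2m\delta$. A uniform offset achieves this on average, so some offset does.

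Abbreviate $p^\ell_v=p^\ell_{z^\ell_v}$, and define
$$e_\ell=\mathbb E_r\mathbb E_{v\sim\omega^\ell}\big[1-p^\ell_v(s^\ell_v)+|h(s^\ell_v)-h^\ell_v|_\infty\big].$$

At every layer, outside an event of probability $C\delta$, the noisy point remains in $\Omega_\ell$. Outside such an event, for a given decoded state, the noise also moves the value being rounded by less than $\delta^2$. These claims follow from the choice of $\kappa$ and the bound $\Pr(|\mathcal N(0,I_k)|>2\sqrt k)\le e^{-k/2}$.

Also, $r_v$ is within $\delta^2$ of a colour boundary with probability at most $\delta$. Hence $e_1\le C\delta$.

**Decoding.** Put
$$q_v=\sum_u(\hat A_\lambda)_{vu}p^\ell_u,\qquad b_v=\sum_u(\hat A_\lambda)_{vu}\big(1-p^\ell_u(s^\ell_u)\big),$$
$$\operatorname{col}_v=\sum_{u\ne u'}\hat A_{vu}\hat A_{vu'}\mathbf 1[u,u'\text{ have the same colour}].$$
Then $z^{\ell+1}_v=\sum_sq_v(s)\operatorname{enc}(s)$. Averaging over $r$ and $v\sim\omega^{\ell+1}$ gives $\mathbb Eb_v\le e_\ell$ and $\mathbb E\operatorname{col}_v\le\delta$.

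Call $v$ clean if $b_v\le\lambda/8$ and $\operatorname{col}_v\le\lambda^2/4$. The remaining nodes have expected mass at most $C(e_\ell+\delta)$.

Suppose a set of nodes of one colour has weight $\theta$ in row $v$ of $\hat A$. Since $\hat A_{vu}\le\hat A_{vv}$, we have $\theta(\theta-\hat A_{vv})\le\operatorname{col}_v$. For clean $v$, this gives $\theta\le\hat A_{vv}+\lambda/2$. Thus, for $s\ne s^\ell_v$,
$$q_v(s^\ell_v)\ge\lambda+(1-\lambda)\hat A_{vv}-b_v,\qquad q_v(s)\le(1-\lambda)\hat A_{vv}+\lambda/2+b_v .$$
The gap is at least $\lambda/4$.

Interference between codewords costs at most $\lambda/8$. The correct decoding score therefore leads each competitor by at least $\lambda\sqrt k/4$. Noise reverses one such comparison with probability at most $e^{-\lambda^2k/128}$. A union bound and the choice of $k$ make the decoding error at most $\delta$.

**Induction.** The first block of $z^{\ell+1}_v$, divided by $\kappa$, is within $4b_v$ of $\sum_u(\hat A_\lambda)_{vu}h(s^\ell_u)$. So, for $s=s^\ell_v$, the second argument in (7) is within $Cb_v$ of $\sum_u\hat A_{vu}h(s^\ell_u)$.

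Now use the Lipschitz bound, together with
$$\omega^\ell\ge\lambda\omega^{\ell+1},\qquad \omega^\ell\ge(1-\lambda)\omega^{\ell+1}\hat A .$$
Adding the decoding and rounding errors gives $e_{\ell+1}\le CB(e_\ell+\delta)$. The output error is at most $CBe_L\le B^C\delta$. ∎

## Appendix B: Realising a Smoothed Network with Gram Matrices

**Lemma 6.** *Take a smoothed network of size $R$ and $\gamma\in(0,1)$. There are Gram matrices, features with $K(G^L)_{uv}=\Phi_u\cdot\Phi_v$, and a vector $w$ such that, for $\Lambda=(R/\gamma)^C$:*

1. *$\sum_\ell\mathrm{KL}_\ell$, $|w|^2$ and all $|\Phi_v|^2$ are at most $\Lambda$.*
2. *Every $\Phi_v$ is within $\gamma$ of one subspace of dimension at most $\Lambda$.*
3. *$|w\cdot\Phi_v-f^\circ_v|\le\gamma$ for every $v$.*

*Proof.* Let $M\ge2R^2$ be large.

**Editing a kernel.** Suppose $K_{uv}=\phi_u\cdot\phi_v$ with $|\phi_v|\le2M$. Suppose each $\phi_v$ is within $\beta$ of an $r$-dimensional subspace, with orthogonal projection $\Pi$. Given finitely many vectors $w_j$, put
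$$\Sigma=I-(1-M^{-4})\Pi+\sum_jw_jw_j^T,\qquad G_{uv}=\phi_u\cdot\Sigma\phi_v .$$
Then
$$G_{uv}=\sum_j(w_j\cdot\phi_u)(w_j\cdot\phi_v)+E_{uv},\qquad E\succeq0,\quad E_{vv}\le\beta^2+4M^{-2}.\tag{8}$$
All of this takes place in a finite-dimensional span. Data processing gives
$$2\,\mathrm{D_{KL}}\big(\mathcal N(0,G)\|\mathcal N(0,K)\big)\le\operatorname{Tr}(\Sigma-I)-\log\det\Sigma\le\sum_j|w_j|^2+4r\log M.\tag{9}$$

**Invariant.** We construct
$$G^\ell_{uv}=M^2+\tilde z^\ell_u\cdot\tilde z^\ell_v,\qquad|\tilde z^\ell_v-z^\ell_v|\le\gamma_\ell\le1 .$$
Here $z^\ell_v$ is padded with zeros, and the extra coordinates of $\tilde z^\ell_v$ carry $E$. Note that $|z^\ell_v|\le R^2$.

For the first layer, use $\phi_v=x_v/\sqrt d$ and $\Pi=I$. Choose $w_0$ to produce $M$ from the constant column, and the other $w_j$ to produce $U'x_v$. This gives $\gamma_1\le2/M$.

**Features of the next layer.** Drop the layer index. The kernel $K(G^\ell)$ has features
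$$\Phi_v(g_0,g)=\sqrt2\,(Mg_0+g\cdot\tilde z_v)_+$$
in $L^2$ of a standard Gaussian $(g_0,g)$. Their norms are at most $2M$. For real $u$,
$$\big|(Mg_0+u)_+-\mathbf 1[g_0>0](Mg_0+u)\big|\le|u|\,\mathbf 1[M|g_0|\le|u|].$$
Hence $\Phi_v$ is within $\sqrt2\gamma_\ell+CR^3M^{-1/2}$ of the span of $\mathbf 1[g_0>0]g_j$, for $0\le j\le\dim z^\ell$. This span has dimension at most $R+1$.

Gaussian integration by parts shows that $w_0=\sqrt2g_0$ satisfies $w_0\cdot\Phi_v=M$ exactly.

**Representing Eq. (6).** As with random Fourier features (Rahimi & Recht, 2007),
$$\psi(z)=\mathbb E_g\,t_g(g\cdot z),\qquad t_g(u)=\int\cos(u-g\cdot c)\,\mathfrak m(dc).$$
The function $t_g$ and its first two derivatives are bounded by $R$.

Fix a smooth cutoff $\theta$ with values in $[0,1]$, supported on $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $\tilde t_g(u)=t_g(u)\theta(u/M)$. Then $\tilde t_g(u)=\int\tilde t_g''(s)(u-s)_+\,ds$. With $\varphi$ the standard normal density, define
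$$w(g_0,g)=\frac{M\,\tilde t_g''(-Mg_0)}{\sqrt2\,\varphi(g_0)}.$$
It vanishes for $|g_0|>1$, so $|w|\le CMR$. Moreover, $w\cdot\Phi_v=\mathbb E_g\tilde t_g(g\cdot\tilde z_v)$.

The function $\psi$ is $R$-Lipschitz, including on the padded space. Chebyshev's inequality therefore gives
$$|w\cdot\Phi_v-\psi(z_v)|\le R\gamma_\ell+4R|\tilde z_v|^2/M^2.\tag{10}$$

**Induction.** The features of $K^{\ell+1}$ are the convex combinations $\sum_u(\hat A_\lambda)_{vu}\Phi_u$. They obey the same norm and subspace bounds. Apply (8) with $w_0$ and one vector $w$ for each coordinate of $\Psi_\ell$. The invariant continues with
$$\gamma_{\ell+1}\le CR^2\gamma_\ell+CR^6M^{-1/2}.$$
Taking $M=(R/\gamma)^C$ makes every error sufficiently small, including the error (10) for $\Psi_L$. Eq. (9) bounds the total cost. ∎

## Appendix C: Compression to a Short List of Nodes

For $T\ge2$, let $\mathcal F_T$ contain all vectors $(w\cdot\Phi_v)_v$, where $|w|^2\le T$ and the $\Phi_v$ are features of $K(G^L)$ for Gram matrices with $\sum_\ell\mathrm{KL}_\ell\le T$.

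**Lemma 7.** *Members of $\mathcal F_T$ are bounded by $a=(6T)^L$. For $\gamma\in(0,1)$, the class has a $\gamma$-cover in maximum norm whose log-cardinality is at most $(T/\gamma)^C\log P$.*

*Proof.* Write $K^\ell_{uv}=\phi_u\cdot\phi_v$ in minimal dimension, and $G^\ell_{uv}=\phi_u\cdot\Sigma\phi_v$. The eigenvalues of $\Sigma$ satisfy $\sum_i(s_i-1-\log s_i)\le2T$. The inequalities
$$\log s\le s/2,\qquad(s-1)^2\le2\max(1,s)(s-1-\log s)$$
give $\|\Sigma\|_{\rm op}\le6T$ and $\|\Sigma-I\|_F\le6T$. Neither the arccosine map nor the convolution increases the largest diagonal entry. So all kernel entries and outputs are bounded by $a$.

We use the perceptron covering argument of Zhang (2002). Suppose $|w|\le a$ and $|\psi_i|\le a$ for all $i$. Start with $w'=0$. While $|(w-w')\cdot\psi_i|>\eta$ for some $i$, add $\pm\eta\psi_i/a^2$ to $w'$, using the sign of that inner product. Each step reduces $|w-w'|^2$ by at least $\eta^2/a^2$. There are thus at most $a^4/\eta^2$ steps, and the absolute coefficients sum to at most $a^2/\eta$.

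Apply this at layer $\ell$ to $\Sigma-I$ and the matrices $\phi_u\phi_v^T$. We get a signed list of node pairs such that, for all $u,v$,
$$\Big|G^\ell_{uv}-K^\ell_{uv}-\frac{\eta_\ell}{a^2}\sum_j\pm K^\ell_{uu_j}K^\ell_{vv_j}\Big|\le\eta_\ell .$$
Apply it once more to the output vector $w$, with accuracy $\eta_{L+1}$.

Suppose two DKMs produce the same lists. In entrywise maximum norm,
$$\|G^\ell-G'^\ell\|_\infty\le2\eta_\ell+(3a^3/\eta_\ell)\|K^\ell-K'^\ell\|_\infty .$$
Coupling bivariate Gaussians through their covariance square roots gives
$$\|K(G)-K(G')\|_\infty\le C\sqrt{a\|G-G'\|_\infty},$$
because the matrix square root is $\frac12$-Hölder in operator norm. Convolution does not increase this error.

Choose $\eta_{L+1}=\gamma/3$ and $\eta_\ell=\eta_{\ell+1}^4/(Ca^7)$. Since $K^1=K'^1$, induction gives $\|G^\ell-G'^\ell\|_\infty\le3\eta_\ell$. The outputs then differ by at most $\gamma$.

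The lists have total length at most $(T/\gamma)^C$, with at most $2P^2$ choices per entry. One representative for each collection of lists gives the cover. ∎

## Appendix D: Proof of Theorem 1

Put $t=n/\sigma^2$, and let $\widehat{\mathcal R}$ be the empirical risk. The variational formula for ridge regression gives
$$J:=-2\mathcal L-n\log(2\pi\sigma^2)=\min_w\big[t\widehat{\mathcal R}(w\cdot\Phi)+|w|^2\big]+\log\det\Big(I+\frac tnK(G^L)_{SS}\Big)+2\nu\sum_\ell\mathrm{KL}_\ell .$$
The minimising $w$ produces $\hat f$, and every term is nonnegative.

Fix a network $f$. Apply Lemma 5 to the marginal distribution of $v$, with $\delta$ of order $\varepsilon B^{-C}$. Then apply Lemma 6 with $\gamma=\varepsilon/B$. We obtain Gram matrices and an output $f^*$, independent of the examples, with
$$|f^*_v|\le3B,\qquad\mathbb E_r\mathcal R(f^*)\le\mathcal R(f)+C\varepsilon,\qquad\Lambda=(B/\varepsilon)^C .$$

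By Lemma 6(2), their output kernel on $S$ is a sum of two positive semidefinite matrices. One has rank at most $\Lambda$, and the other has trace at most $n\gamma^2$. Their objective therefore satisfies
$$J\le t\widehat{\mathcal R}(f^*)+(1+2\nu)\Lambda+\Lambda\log(1+t\Lambda)+t\gamma^2 .$$

For $t=(B/\varepsilon)^{C_1}$ with $C_1$ large, every trained DKM consequently has $J\le t(\widehat{\mathcal R}(f^*)+\varepsilon)$. This implies both
$$\widehat{\mathcal R}(\hat f)\le\widehat{\mathcal R}(f^*)+\varepsilon\qquad\text{and}\qquad\hat f\in\mathcal F_T,\quad T=CB^2t .$$

Lemma 7 and Hoeffding's maximal inequality give, for $\eta\in(0,1)$,
$$\mathbb E\sup_{\mathcal F_T}|\mathcal R-\widehat{\mathcal R}|\le C(a+B)\eta+C(a+B)^2\sqrt{(T/\eta)^C\log P/n}.$$
Take $\eta=\varepsilon/(a+B)$. For $C_2$ large, the right side is at most $C\varepsilon$. Hence $\mathbb E\mathcal R(\hat f)\le\mathcal R(f)+C\varepsilon$.

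Running the argument at accuracy $\varepsilon/C$ only enlarges $C_1$ and $C_2$, since $B/\varepsilon\ge2$. ∎

## Appendix E: Proof of Theorem 2

### E.1 Preliminaries

The following lemma uses the rank-one decomposition argument of Sturm and Zhang (2003).

**Lemma 8.** *If $\|g_i\|_\infty\le b$ for $i\le J$, there is a vector $g$ with $\|g\|_\infty\le b\sqrt J$ and $Q_j(g)=\frac1J\sum_iQ_j(g_i)$ for $j=0,1$.*

*Proof.* Call the averages $\bar Q_j$. If $\bar Q_0=0$, all $g_i$ are constant and we take $g=0$.

Otherwise, the $J\times J$ matrix of the form $Q_1-(\bar Q_1/\bar Q_0)Q_0$ on the vectors $g_i$ has trace zero. An orthogonal change of basis makes its diagonal zero: choose a unit vector on which the form vanishes, and recurse on its orthogonal complement. One of the recombined vectors has $Q_0\ge\bar Q_0$. Scale it down. ∎

Put $D_\omega=\operatorname{diag}(P\omega_v)$ and $\tau=\operatorname{Tr}/P$. The matrix $\bar A=D_\omega^{1/2}\hat AD_\omega^{-1/2}$ is symmetric, with norm one. Associate with a task the matrix
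$$\Theta=D_\omega^{1/2}\,\mathbb E[yy^T]\,D_\omega^{1/2}.$$
Let $\Theta^S$ be the conditional covariance of $\mathcal N(0,\Theta)$ given the coordinates in $S$. Let $\Pi_S$ project onto those coordinates. Then
$$\mathcal K_N(y)=\mathcal K(\Theta):=\mathbb E_S\,\tau(\Theta^S),\qquad\tau(\Theta^S)=\min_W\tau\big((I-W\Pi_S)\Theta(I-W\Pi_S)^T\big).\tag{11}$$
In particular, $\mathcal K$ is concave, homogeneous, and increasing in the positive semidefinite order.

We may assume $\varepsilon<1$. We prove the theorem with errors bounded by an absolute multiple of $\varepsilon$, which suffices. Below, "bounded" allows dependence on the fixed parameters, but not on the graph or $N$.

### E.2 Removing the Large Eigenvalues

Split $\Theta=\Theta_{\rm lo}+\Theta_{\rm hi}$ according to whether its eigenvalues are at most $\kappa$. The rank $r$ of $\Theta_{\rm hi}$ is at most $B_0^2P/\kappa$.

We use a variance-decrement argument like that of Barak et al. (2011). Observing another node $v$ reduces $\operatorname{Tr}\Theta^S$ by $|\Theta^Se_v|^2/\Theta^S_{vv}$, with $0/0=0$. Since $\Theta^S_{vv}\le P\omega_vB_0^2$, the expected reduction for $v\sim\omega$ is at least $\|\Theta^S\|_F^2/(PB_0^2)$. The total reduction is at most $PB_0^2$. So a prefix $S'$ of $S$, of some fixed length, satisfies
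$$\mathbb E\|\Theta^{S'}\|_F^2\le P^2B_0^4/N .$$

Conditioning additionally on the $r$ large-eigenvalue components turns $\Theta^S$ into $\Theta^S_{\rm lo}$. Their difference has rank at most $r$ and lies between $0$ and $\Theta^{S'}$. Its trace is therefore at most $\sqrt r\,\|\Theta^{S'}\|_F$. Thus
$$\mathcal K(\Theta)\le\mathcal K(\Theta_{\rm lo})+B_0^3/\sqrt{\kappa p}.$$
Choose $\kappa$ so that the last term is at most $\varepsilon$.

We preserve the removed component's contribution to $Q_0,Q_1$ using one vector. Let $Z$ be a centred Gaussian with covariance $D_\omega^{-1/2}\Theta_{\rm hi}D_\omega^{-1/2}$. Its coordinate variances are at most $B_0^2$, so $\mathbb E\|Z\|^4\le3B_0^4$.

Draw $J$ copies and clip their coordinates at $\pm J$. For a sufficiently large bounded $J$, Chebyshev's inequality and Gaussian tails show that both average statistics are within $\varepsilon$ of $\mathbb EQ_j(Z)$ with positive probability. Lemma 8 gives a deterministic $g$ with
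$$\|g\|_\infty\le J^{3/2},\qquad|Q_j(g)-\mathbb EQ_j(Z)|\le\varepsilon .$$
Also,
$$\mathbb EQ_j(y)=\tau(\bar A^j\Theta_{\rm lo})+\mathbb EQ_j(Z)+O(\kappa/P).\tag{12}$$

### E.3 Making the Remaining Covariance Local

This step follows the principle, used by Trevisan et al. (2009), that a short iterative optimisation produces a simple object.

Let $\mathcal Q=\{H:\varepsilon I\preceq H\preceq(\kappa+1)I\}$, with inner product $\tau(HH')$. It contains $H_*=\Theta_{\rm lo}+\varepsilon I$. Consider the concave function
$$\mathcal G(H)=\mathcal K(H)-\frac{\kappa+1}{\varepsilon}\sum_{j=0}^1\big|\tau(\bar A^j(H-H_*))\big| .$$
For a fresh sample $S$, put
$$W=H\Pi_S(\Pi_SH\Pi_S+I-\Pi_S)^{-1}\Pi_S .$$
By (11), a stochastic supergradient of $\mathcal G$ is
$$(I-W)^T(I-W)-\frac{\kappa+1}{\varepsilon}(\pm I\pm\bar A),$$
with the signs of the two penalised quantities. Its norm is bounded, because $\|W\|_{\rm op}\le(\kappa+1)/\varepsilon$.

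We use the standard guarantee for projected stochastic supergradient ascent (Nemirovski et al., 2009). On a convex set of diameter at most $b_1$, with supergradient norms at most $b_2$, run $T$ steps of size $b_1/(b_2\sqrt T)$. The average iterate has expected suboptimality at most $b_1b_2/\sqrt T$.

Starting from $I$, a bounded number $T$ of steps therefore gives, for some samples $S_1,\dots,S_T$, an average $\bar H$ with $\mathcal G(\bar H)\ge\mathcal G(H_*)-\varepsilon$. Since $0\le\mathcal K\le\kappa+1$ on $\mathcal Q$,
$$\mathcal K(\bar H)\ge\mathcal K(\Theta_{\rm lo})-\varepsilon,\qquad|\tau(\bar A^j(\bar H-\Theta_{\rm lo}))|\le3\varepsilon .\tag{13}$$

Projection onto $\mathcal Q$ clips eigenvalues. Hence $\bar H^{1/2}$ is obtained from $\bar A,\Pi_{S_1},\dots,\Pi_{S_T}$ by a bounded number of sums, products and continuous functions of symmetric matrices. Those functions are inversion, clipping and square root, each on a fixed compact interval. Only the choices of sign depend on the graph.

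Replace each function by a Weierstrass polynomial, choosing accuracies from the last operation back to the first. Polynomials are Lipschitz on bounded sets of matrices, uniformly in dimension. We can therefore approximate $\bar H^{1/2}$ in operator norm by a noncommutative polynomial
$$\bar q=q(\bar A,\Pi_{S_1},\dots,\Pi_{S_T})$$
of bounded degree and bounded coefficients. Since $\bar H\succeq\varepsilon I$, we may require
$$(1-\varepsilon')\bar H\preceq\bar q\bar q^T\preceq(1+\varepsilon')\bar H,\qquad\varepsilon'=\varepsilon/(\kappa+1).\tag{14}$$

### E.4 Constructing the Task

Give the nodes distinct elements $\alpha_v\in\mathbb F_{2^b}$, where $b=\lceil\log_2P\rceil$. Let $\beta_v\in\{0,1\}^{2b+1}$ contain the bits of $(1,\alpha_v,\alpha_v^3)$. This is the BCH construction used by Alon et al. (1986).

Any four of these vectors are linearly independent over $\mathbb F_2$. A dependency must have even size, and size two is impossible. If four distinct field elements sum to zero, their cubes sum to $(\alpha_1+\alpha_2)(\alpha_1+\alpha_3)(\alpha_2+\alpha_3)\ne0$.

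For uniform $c\in\{0,1\}^{2b+1}$, the signs $\chi_v=(-1)^{c\cdot\beta_v}$ are therefore uniform and four-wise independent. With a further independent uniform sign $\varsigma$, define
$$f=q(\hat A,\Pi_{S_1},\dots,\Pi_{S_T})\,D_\omega^{-1/2}\chi+\varsigma g .\tag{15}$$
This is bounded, since $P\omega_v\ge1/\Delta$ and each factor in a monomial of $q$ contracts the maximum norm.

**Kernel error.** The matrix associated with $f$ dominates $\bar q\bar q^T$. Section E.2 and Eqs. (13)–(14) give claim 2.

**Homophily.** The same equations and (12) show that $\mathbb EQ_j(f)$ differs from $\mathbb EQ_j(y)$ by $O(\varepsilon)+O(1/P)$.

For symmetric $M$, four-wise independence gives $\operatorname{Var}(\chi^TM\chi/P)\le2\|M\|_{\rm op}^2/P$. The cross terms involving $g$ also have variance $O(1/P)$. Chebyshev's inequality gives claim 1.

**Learnability.** In addition to the constant and random columns, give node $v$ the features
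$$\beta_v,\qquad(\Delta P\omega_v)^{-1/2},\qquad\big(\mathbf 1[v\in S_i]\big)_{i\le T},\qquad g_v/J^{3/2}.$$
They do not depend on $c$ or $\varsigma$.

Each realisation of (15) is a network of the form (2). Its first layer computes $u_v=c\cdot\beta_v/(2b+1)$ and copies the other listed features, apart from $\beta_v$. The next computes $(\Delta P\omega_v)^{-1/2}\chi_v$, using $\chi_v=\cos(\pi(2b+1)u_v)$.

Assign one channel to each monomial of $q$. In each round, a channel is multiplied by a mask bit, replaced by its neighbourhood mean, or copied. The final round forms the linear combination.

The depth and width are bounded, and the scale is $O(\log P)$. Theorem 1, applied to each realisation, gives claim 3. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 4

### F.1 The Gain Equals the Kernel Error

Clearly $\Gamma\le V$. Conversely, apply Theorem 2 to a $(\rho,\varepsilon)$-task. The result is a $(\rho,3\varepsilon)$-task whose gain is at least $\mathcal K_N(y)-2\varepsilon$ for large $P$. Taking the supremum and letting $\varepsilon\downarrow0$ gives $\Gamma\ge V$.

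### F.2 Lower Bound

We filter white noise, as in the theory of factors of i.i.d. processes (Backhausz & Virág, 2017). Let $\chi$ consist of independent uniform signs. For a real polynomial $q$, the task $y^q=q(\hat A)D_\omega^{-1/2}\chi$ is uniformly bounded. The variance estimate in Section E.4 shows that
$$Q_j(y^q)\longrightarrow\int a^jq(a)^2\,\mu(da)\quad\text{in probability}.$$

By Weierstrass approximation, the means of probability measures of the form $q^2\mu$ are dense in $[a_-,a_+]$. In particular, $[a_-,a_+]\subseteq[\rho_-,\rho_+]$.

The associated matrix is $\Theta=q(\bar A)^2$. The difference $\Theta-\Theta^S$ has rank at most $N$ and is dominated by $\Theta$. Hence
$$\mathcal K_N(y^q)\ge\tau(\Theta)-\frac NP\max_{[-1,1]}q^2 .\tag{16}$$

Fix $0<w<\Gamma_0(\rho)$. Eq. (5) gives
$$wa_-+(1-w)\rho_-<\rho<wa_++(1-w)\rho_+ .$$
We can therefore choose $q$, a number $\bar a$ and $\rho'\in(\rho_-,\rho_+)$ such that
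$$\int q^2\,d\mu=w,\qquad\int aq^2\,d\mu=w\bar a,\qquad\rho=w\bar a+(1-w)\rho' .$$

For large $P$, there are uniformly bounded unit-variance vectors with homophily on either side of $\rho'$. Apply Lemma 8 to suitable multiples of these two vectors. It gives a uniformly bounded $g$ with $Q_0(g)=1-w$ and $Q_1(g)=(1-w)\rho'$.

Then $y^q+\varsigma g$ is a $(\rho,\varepsilon)$-task for every $\varepsilon>0$. By monotonicity and (16),
$$V(\rho,p)\ge w-p\max_{[-1,1]}q^2 .$$
Let $p\downarrow0$, and then $w\uparrow\Gamma_0(\rho)$.

### F.3 Upper Bound

Fix $p,\delta>0$ and a $(\rho,\varepsilon)$-task bounded by $B$. We use an eigenvector estimator, in the spirit of Belkin and Niyogi (2004).

Let $\Pi$ project onto the constants and the eigenvectors with eigenvalues outside $[a_--\delta,a_++\delta]$. Its rank is $o(P)$. For an orthonormal basis $(e_j)$ of its range, predict
$$\sum_j\Big(\frac1N\sum_{i=1}^Ny_{v_i}e_j(v_i)\Big)e_j .$$
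This is linear in the labels. It has mean $\Pi y$ and variance at most $B^2\operatorname{rank}(\Pi)/N=o(1)$. Writing $w(y)=\|y-\Pi y\|^2$, we obtain
$$\mathcal K_N(y)\le\mathbb E\,w(y)+o(1).$$

We claim that the spectral measure of $y-\langle y,\mathbf 1\rangle\mathbf 1$ has mass $o(1)$ outside $[\rho_--\delta,\rho_++\delta]$, uniformly over $\|y\|_\infty\le B$.

Suppose instead that, along a subsequence, a fixed positive mass lies above $\rho_++\delta$. Take a continuous function that equals one there and vanishes below $\rho_++\delta/2$. Let $q$ be a sufficiently accurate polynomial approximation on $[-1,1]$. The vectors $q(\hat A)y$ are uniformly bounded, because $\hat A$ is stochastic. Their variances are bounded below, and their homophily is at least $\rho_++\delta/4$. This contradicts the definition of $\rho_+$. The lower end is symmetric.

The vector $y-\Pi y$ has its spectrum in $[a_--\delta,a_++\delta]$. The claim therefore gives
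$$Q_1(y)\le w(y)(a_++\delta)+\big(Q_0(y)-w(y)\big)(\rho_++\delta)+o(1),$$
together with the corresponding lower bound. With probability tending to one, $w(y)\le1+\varepsilon$ and
$$w(y)(\rho_+-a_+)\le\rho_+-\rho+O(\delta+\varepsilon),\qquad w(y)(a_--\rho_-)\le\rho-\rho_-+O(\delta+\varepsilon).$$
The task is bounded, so the exceptional event contributes $o(1)$. Letting $\delta,\varepsilon\downarrow0$ proves $V(\rho,p)\le\Gamma_0(\rho)$, and completes Theorem 3. ∎

### F.4 Class Labels

**Part 1.** The irreducible label variance cancels from the gain, so it suffices to compare errors in estimating $sy$.

The estimator in Section F.3 has mean $s\Pi y$ and variance at most $\operatorname{rank}(\Pi)/N$. This gives the upper bound.

For the lower bound, use the tasks obtained from Sections F.1 and F.2. By Jensen's inequality over the label noise, every linear predictor has error at least $s^2\mathcal K_N(y)$. Theorem 1 allows noisy labels, and $sy$ is again a network of the form (2). So the DKM's error can be made an arbitrarily small multiple of $s^2$.

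**Part 2.** Take $D$-regular graphs of growing girth, each a disjoint union of three parts with limiting proportions $w$, $(1-w)/2$ and $(1-w)/2$. Form the Cartesian product with a $k$-clique and add self-loops. Then $\rho_+=1$, and the Kesten–McKay law gives
$$a_+=\frac{k+2\sqrt{D-1}}{k+D}.$$

Label the last two parts $+1$ and $-1$. In the first part, give each clique one of the four-wise independent signs from Section E.4. Then $Q_0\to1$ and $Q_1\to1-wD/(k+D)=\rho$ in probability.

The first part contributes a covariance with normalised trace $w+o(1)$ and operator norm $k$. The argument for (16) gives $\mathcal K_N\ge w-kp-o(1)$.

Use each clique's bits and its part indicators as features. The labels are then computed by a network of depth two, bounded width and scale $O(\log P)$. By Theorem 1, the DKM's error is arbitrarily small. Finally,
$$\Gamma_0(\rho)\le\frac{1-\rho}{1-a_+}=\frac{wD}{D-2\sqrt{D-1}}\le\frac{w}{1-2/\sqrt D}.\qquad∎$$
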